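# Communication Can Trap Primal-Dual Policy Gradient: Tight Limits for Safe Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether stationarity guarantees for safe multi-agent reinforcement learning with $\kappa$-hop policies can be strengthened to guarantees of safety or performance. We show that in general they cannot, even for agents that do not interact. Our main example consists of $n$ identical, independent agents with linear utilities and strictly feasible constraints. Started from the uniform policy, the primal-dual method of Ying et al. solves it exactly when $\kappa=0$. When the agents see each other, every iterate violates every constraint, and the method settles at a stationary point with at most a $(1+\varepsilon)/n$ fraction of the optimal value, for arbitrarily small $\varepsilon$. This is tight: with full observation and concave utilities, every stationary point of an independent system has efficiency at least $1/n$. We also find conditions, with optimal constants, under which all stationary points are safe and optimal. Finally, we construct stationary points of efficiency $\mathcal O(1/n)$ for one-hop policies on networks of bounded degree.

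## 1 Introduction

In networked multi-agent reinforcement learning (MARL), each agent acts on the states within a communication radius $\kappa$ [2, 3, 4]. Ying, Zhang, Ding, Koppel and Lavaei [1] extended this framework to general utilities and per-agent safety constraints. Their primal-dual method comes with a bound of $\mathcal O(T^{-2/3})+\mathcal O(\phi_0^{2\kappa})$ on a first-order stationarity metric, where $\phi_0<1$ measures the decay of interactions. In this bound, a larger radius can only help.

Stationarity matters to the extent that it implies safe and useful behavior. Coupled rewards or transitions are known to produce poor local optima [5, 6, 7]. On the other hand, agents that observe only themselves can learn a near-optimal policy when the coupling is weak [8]. One may therefore expect the guarantee of [1] to extend to approximate safety and optimality under weak coupling, concave utilities and Slater's condition.

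We test this in the most favorable setting, that of **agents with no coupling at all**. Our contributions are as follows.

- We prove a lower bound on the entire trajectory of the method. From the uniform policy, independent agents learn a convention under which they almost never take their best action, and they never leave it. The bound holds for any cap on the multipliers, under small gradient errors, and for softmax policies.
- We show that the resulting efficiency, $1/n$ up to an arbitrarily small relative error, is the worst possible for a stationary point under full observation.
- We give thresholds below which stationarity does imply safety and optimality. The condition $\chi<2/\gamma$ of [1] must become $\chi n<2/\gamma$ under full observation, and $\chi\max_i|\mathcal N_i^\kappa|<1/\gamma$ on general networks. Neither constant can be increased.
- We show that bounded degree and $\kappa=1$ still allow stationary points of efficiency $\mathcal O(1/n)$.

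The conventions involved are stick-and-carrot schemes, an idea from repeated games [11, 12]. What is new, to our knowledge, is that gradient ascent builds one by itself from a policy that ignores the state. Appendix A discusses related work.

## 2 Problem formulation

Agents $\mathcal N=\{1,\dots,n\}$ occupy the vertices of a graph $\mathcal G$. Let $\mathcal N_i^\kappa$ be the set of agents within distance $\kappa$ of $i$, and let $m_\kappa=\max_i|\mathcal N_i^\kappa|$. We speak of *full observation* when $\mathcal N_i^\kappa=\mathcal N$ for all $i$. State and action spaces are finite, $\gamma\in(0,1)$, and the initial distribution $\rho$ has full support.

**Independent transitions.** Throughout, $\mathbb P(s'|s,a)=\prod_i\mathbb P_i(s_i'|s_i,a_i)$. Let $\alpha\le1$ be the largest total variation distance between two rows of the same kernel $\mathbb P_i$. The influence matrix of [1, Assumption 3.2] is diagonal, so that assumption holds with $\chi=2\alpha$ and with $\phi_0$ arbitrarily small.

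**Policies.** Agent $i$ draws its action independently from a table $\theta_i(\cdot|s_{\mathcal N_i^\kappa})$. The set $\Theta$ consists of the tables with all entries at least $\zeta$, where $0<\zeta<1/\max_i|\mathcal A_i|$. This floor bounds the score function, as [1] requires.

**Objective and constraints.** Let $\lambda_i(s_i,a_i)=\sum_t\gamma^t\Pr(s_i^t=s_i,a_i^t=a_i)$ be the local occupancy measure. The problem is to maximize $\frac1n\sum_if_i(\lambda_i)$ subject to $g_i(\lambda_i)\ge0$ for all $i$. Its Lagrangian is
$$\mathcal L(\theta,\mu)=\frac1n\sum_i\ell_i(\lambda_i),\qquad \ell_i=f_i+\mu_ig_i,\qquad \mu\in\mathcal U=[0,\bar\mu]^n.$$

Let $\Lambda_i$ be the set of occupancy measures that agent $i$ can obtain in isolation, subject to the floor. Under any joint policy, $\lambda_i$ satisfies the flow equations of $\mathbb P_i$ and the floor, so $\lambda_i\in\Lambda_i$. Conversely, agent $i$ can attain any point of $\Lambda_i$ with a $0$-hop policy, whatever the others do. Hence the optimal value does not depend on $\kappa$.

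**Gradients.** Let $d$ be the normalized discounted state distribution. Let $Q_j$ be the Q-function of the shadow reward $r_j=\nabla\ell_j(\lambda_j)$, and put $Q=\sum_jQ_j$. Write $\bar Q_i(s,a_i)$ for the average of $Q(s,a)$ over the other agents' actions. The policy gradient theorem gives
$$\frac{\partial\mathcal L}{\partial\theta_i(a_i|o)}=\frac1{n(1-\gamma)}\sum_{s:\,s_{\mathcal N_i^\kappa}=o}d(s)\,\bar Q_i(s,a_i).\tag{1}$$
Adding a constant to a row $(i,o)$ does not affect projected updates, so we identify gradients that differ in this way. The *truncated gradient* of [1] keeps only the terms $Q_j$ with $j\in\mathcal N_i^\kappa$ and freezes their arguments outside $\mathcal N_j^\kappa$. It equals (1) when $\kappa=0$ and under full observation.

**The primal-dual method.** Given gradient estimates $\widetilde\nabla$, Algorithm 1 of [1] iterates
$$\mu^{t+1}=\mathcal P_{\mathcal U}\big(-\eta_\mu\widetilde\nabla_\mu\mathcal L(\theta^t,\mu^t)\big),\qquad\theta^{t+1}=\mathcal P_\Theta\big(\theta^t+\eta_\theta\widetilde\nabla_\theta\mathcal L(\theta^t,\mu^{t+1})\big).\tag{2}$$
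A pair $(\theta,\mu)$ is a *first-order stationary point* (FOSP) if
$$\langle\nabla_\theta\mathcal L,\theta'-\theta\rangle\le0\le\langle\nabla_\mu\mathcal L,\mu'-\mu\rangle\qquad\forall\theta'\in\Theta,\ \mu'\in\mathcal U.\tag{3}$$
These are exactly the zeros of the metric $\mathcal E$ bounded in [1]. We measure their quality by the *efficiency*
$$\operatorname{Eff}(\theta,\mu)=\frac{\mathcal L(\theta,\mu)-\min_\Theta\mathcal L(\cdot,\mu)}{\max_\Theta\mathcal L(\cdot,\mu)-\min_\Theta\mathcal L(\cdot,\mu)},$$
with $0/0=1$. Our positive results use concavity and Slater's condition, with a large enough cap $\bar\mu$.

**Assumption 2.1.** Each $f_i$ and $g_i$ is concave and continuously differentiable, and some $\tilde\lambda_i\in\Lambda_i$ satisfies $\bar\mu\,g_i(\tilde\lambda_i)>\max_{\Lambda_i}f_i-\min_{\Lambda_i}f_i$.

## 3 A hard instance with independent agents

### 3.1 Instance design

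Suppose that $\gamma(n-1)>1$, so that $n\ge3$. Fix $0<\varepsilon\le\min\{1/4,\ \gamma(n-1)-1\}$ and set
$$\beta=\frac{1+\varepsilon}{n-1}\le\min\Big\{\gamma,\frac58\Big\},\qquad\tau=\frac{\varepsilon(1-\gamma)^2}{32n^2},\qquad K=\Big\lceil\frac{26n}\tau\Big\rceil,\qquad 0<\zeta\le K^{-2}.$$
Every agent faces a separate copy of the following problem.

- The states are $\{0,1,\dots,K\}$, and the initial states are independent and uniform.
- The actions are $\{1,\dots,K\}$. Action $1$, called *work*, pays $1$. The other actions, called *idle*, pay $0$.
- After idling, the next state is $0$ with probability $(\beta/\gamma)^{1/n}$. Otherwise, and always after working, it is uniform on $\{1,\dots,K\}$.
- With $J_i=(1-\gamma)\sum_{s_i}\lambda_i(s_i,1)$ the rate of work, the utilities are $f_i=J_i$ and $g_i=J_i-3/4$.

The optimal policy works with the largest allowed probability, $\bar p=1-(K-1)\zeta\ge1-1/K$, and it is strictly feasible. Assumptions 3.2, 3.3 and 4.1–4.3 of [1] hold. Assumption 2.1 holds when $\bar\mu\ge5$.

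### 3.2 Visitation and advantage estimates

Consider full observation. Let $p_i(s)$ be the probability that agent $i$ works in state $s$, and let $x_i=p_i(\mathbf 0)$, where $\mathbf 0=(0,\dots,0)$. For the team reward $\sum_j\mathbb 1\{a_j=1\}$, let $A_i(s)=\bar Q_i(s,1)-\bar Q_i(s,2)$ be the advantage of working. Define
$$\mathcal R=\{\text{policies with }p_i(s)\le\tau\text{ for all }i\text{ and all }s\ne\mathbf 0\}.$$

**Lemma 3.1.** *For every policy in $\mathcal R$, every agent $i$ and every $s\neq\mathbf 0$:*

***(I)*** *$d(\mathbf 0)\ge1/(2n)$ and $d(s)\le1/K$.*

***(II)*** *$J_i\le(1+2\varepsilon)/n\le1/2$.*

***(III)*** *$A_i(\mathbf 0)\ge3/8-\varepsilon/16$ and $A_i(s)\le1+\varepsilon/16$.*

***(IV)*** *If $x_j\ge1-\varepsilon/6$ for all $j$, then $A_i(s)\le-3\varepsilon/16$.*

The proof is in Appendix B. By (I) and (III), the agents learn to work at $\mathbf 0$ long before they learn it elsewhere. This makes $\mathbf 0$ valuable, and the team can return there only if everybody idles. By (IV), the gradient then reverses in every other state.

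## 4 Convergence analysis

We allow each entry of the gradient estimates in (2) to have an arbitrary error of size at most $e_0=\varepsilon(1-\gamma)/(32n(K+1)^n)$. The proofs for this section are in Appendix C.

**Theorem 4.1 (Lower bound).** *Run (2) on the instance of Section 3 with any $\bar\mu>0$, any $\eta_\mu\ge8n\bar\mu$ and any $0<\eta_\theta\le n/(1+\bar\mu)$. Start from the uniform policy, or from any policy in $\Theta$ whose work probabilities are at most $2/K$.*

***(I)*** *If $\kappa=0$, all but finitely many iterates are feasible and globally optimal.*

***(II)*** *Under full observation, every iterate and every agent satisfy*
$$J_i\le\frac{1+2\varepsilon}n,\qquad g_i\le-\frac14 .$$
*All but finitely many iterates have $p_i(\mathbf 0)=\bar p$ and $p_i(s)=\zeta$ for $s\ne\mathbf 0$. They are exact FOSPs, with efficiency at most $(1+3\varepsilon)/n$.*

The failure is not caused by the projection.

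**Proposition 4.2 (Softmax policies).** *Use tabular softmax policies with zero initial logits, full observation, exact gradients and the same step-sizes. Then every iterate satisfies $J_i\le(1+2\varepsilon)/n$. Moreover, $p_i(\mathbf 0)\to1$ and $p_i(s)\to0$ for $s\ne\mathbf 0$.*

**Corollary 4.3 (Arbitrary networks).** *Suppose that $\mathcal G$ has $m$ agents at pairwise distance at most $\kappa$, with $\gamma(m-1)>1$. For every small $\varepsilon>0$, there is an independent instance on $\mathcal G$ with the following property. From the uniform policy, with exact truncated gradients and the step-sizes above, (2) reaches an infeasible FOSP of efficiency at most $(1+3\varepsilon)/m$.*

Thus the worst-case efficiency of the method is $\mathcal O(1/\kappa)$ on a long line and $\mathcal O(1/\kappa^2)$ on a large grid. The next result shows that the constant in Theorem 4.1 is optimal.

**Theorem 4.4 (Matching guarantee).** *Under full observation and Assumption 2.1, every FOSP has efficiency at least $1/n$.*

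### 4.1 Technical discussions

The step-sizes of [1, Theorem 4.4] have $\eta_\mu\asymp T^{1/3}$ and $\eta_\theta\asymp T^{-1/3}$, so Theorem 4.1 covers them for all large $T$. It also covers the sample-based method on the event that its estimation errors stay below $e_0$. Since the bound on $J_i$ holds at every iterate, selecting the best iterate or mixing iterates does not help.

The multipliers stay at the cap $\bar\mu$, however large it is, although $\mu=0$ is dual optimal and there is no duality gap. If the constraints are replaced by $g_i\equiv1$, the multipliers stay at $0$ and the same proof applies. Plain projected policy gradient is therefore trapped as well.

For a single agent with a full-support initial distribution, uneven visitation can delay convergence but does not prevent it [9, 13]. Here it changes the limit. One agent's work cancels a future bonus of order $n$ and gains only $1$. Working together would pay, but a gradient sees only unilateral changes.

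## 5 Stationary points on networks

We now ask when poor stationary points exist at all. The proofs are in Appendix D.

**Theorem 5.1 (Safe regime).** *Under Assumption 2.1, every FOSP is feasible and globally optimal in each of the following cases:*

***(I)*** *observation is full and $\gamma\alpha n<1$;*

***(II)*** *$\kappa=0$, or $\gamma\alpha m_\kappa<1/2$.*

*The same holds if (3) is stated with the truncated gradient.*

For the converse we use ordinary rewards, with normalized values $J_i$. Agents with a single action are *passive* and receive no reward. All others are *active*.

**Definition 5.2.** A *trap* is a deterministic $\kappa$-hop policy with two properties. In every row $(i,o)$, the prescribed action uniquely maximizes the derivative (1) for the team reward. In addition, $J_i$ is below its maximum for every active agent.

By continuity, both properties pass to the corresponding vertex of $\Theta$ when $\zeta$ is small. That vertex is a strict local maximum of $\sum_iJ_i$. For active agents, take $f_i=J_i$, $g_i=J_i-c_i$ and $\mu_i=\bar\mu$, with $c_i$ strictly between the current and the maximal value of $J_i$. For passive agents, take $f_i\equiv0$, $g_i\equiv1$ and $\mu_i=0$. This gives an FOSP at which every active agent is unsafe, and Assumption 2.1 holds for large $\bar\mu$.

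**Theorem 5.3 (Sharpness).** *Traps exist in the following cases.*

***(I)*** *Under full observation, for some instance with parameter $\alpha$, whenever $\gamma\alpha n\,(1-(1-\alpha)^{n-1})>1$. For $\alpha=1$, this condition is $\gamma n>1$.*

***(II)*** *For some network with $\kappa=1$, $\alpha=1$ and $m_1=m$, whenever $m\ge5$ and $\gamma m>1/2+5\gamma/2$.*

*Hence neither of the constants $1$ and $1/2$ in Theorem 5.1 can be increased.*

Theorem 4.4 might suggest a guarantee of $1/m_\kappa$ on general networks. No bound in terms of $m_\kappa$ and $\gamma$ holds.

**Theorem 5.4 (Bounded degree).** *Let $b>1/\gamma^2$ be an integer. For infinitely many $n$, there is a network of maximum degree $4b+1$, with binary states and a product initial distribution, that has a $1$-hop trap of efficiency at most $7/n$.*

**Remark 5.5.** For independent agents, letting $\phi_0\to0$ in [1, Lemma 3.5] would make the truncated gradient exact. In the instance of Theorem 5.4, the truncated and true gradients prefer opposite actions (Appendix D.3). That lemma therefore needs a further hypothesis on the policy. We do not use it.

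## 6 Conclusion

The stationarity guarantee of [1] cannot be strengthened to a safety guarantee by assuming weak coupling, concavity and strict feasibility. With full observation of independent agents, stationarity ensures efficiency $1/n$, and the method can converge to that level from the uniform policy. Stationarity does ensure safety when $\gamma\alpha m_\kappa<1/2$. It remains open whether exact gradient ascent from the uniform policy can reach efficiency $\mathcal O(1/n)$ on networks of bounded degree.

---

# Supplementary Materials

## Limitations

Theorem 4.1 concerns the Euclidean updates of [1] and is not a hardness result for all algorithms. A natural gradient removes the weight $d(s)$ and avoids this trap when started from the uniform policy. The local spaces have size polynomial in $n$, and the error tolerance $e_0$ is exponentially small in $n$. Theorems 5.3 and 5.4 show that traps exist, but not that they are reached from the uniform policy. Theorem 5.3(II) uses a correlated initial distribution.

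## A Related work

**Local optima in cooperative MARL.** Stationary points of fully observed tabular policies are Nash equilibria [10], and we use this argument in Theorem 4.4. The suboptimal stationary points in [5, 6, 7] arise from coupled rewards or transitions, and constraints can add a duality gap [15]. Our main instance has none of these features. The closest positive result is [8], which proves near-optimality for $0$-hop learners in nearly separable systems. Global guarantees are also available under entropy regularization [4, 5].

**Repeated games.** Enforcing a poor outcome by a later reward for compliance is due to Abreu [11]. Wen's folk theorem [12] gives inefficient equilibria even under identical interests, for patient players with history-dependent strategies. Our level $1/n$ corresponds to his effective minimax value. These are existence results, and they do not say what a learning algorithm selects.

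**Influence through policies.** The coupling in Theorem 5.1(II) is a standard Dobrushin-type argument [3, 14]. That policies themselves transmit influence is emphasized in [14].

## B Supplementary materials for Section 3

*Proof of Lemma 3.1.* **(I)** The next state is $\mathbf 0$ with probability $\beta/\gamma$ if everybody idles, and with probability $0$ otherwise. Hence
$$d(\mathbf 0)=(1-\gamma)\rho(\mathbf 0)+\beta\sum_sd(s)\prod_j(1-p_j(s)).\tag{4}$$
For $s\ne\mathbf 0$ the product is at least $1-n\tau\ge1/2$. Thus $d(\mathbf 0)\ge\frac\beta2(1-d(\mathbf 0))$, which gives $d(\mathbf 0)\ge\beta/(2+\beta)\ge1/(2n)$. At every time, a given nonzero local state has probability at most $1/K$. So $d(s)\le1/K$ for $s\ne\mathbf 0$.

**(II)** By (4), $d(\mathbf 0)\le1/K+\beta-\beta x_id(\mathbf 0)$. It follows that $(1+\beta)x_id(\mathbf 0)\le\beta+1/K$, and
$$J_i\le x_id(\mathbf 0)+\tau\le\frac{1+\varepsilon}{n+\varepsilon}+2\tau\le\frac{1+2\varepsilon}n.$$

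**(III), (IV)** Idle actions are interchangeable, so we treat them as one. Let $\pi^\flat$ agree with the given policy at $\mathbf 0$ and always idle elsewhere. Its value $V^\flat$ is constant on the nonzero states. Let $D$ be the excess of $V^\flat(\mathbf 0)$ over this constant. Then
$$Q^\flat(s,a)=\sum_j\mathbb 1\{a_j=1\}+\beta D\,\mathbb 1\{\text{all agents idle}\}+\text{const}.$$
Averaging over the actions gives $D=\sum_jx_j-\beta D\big(1-\prod_j(1-x_j)\big)$. Therefore
$$\frac{\sum_jx_j}{1+\beta}\le D\le\sum_jx_j .$$
With $y=\sum_{j\ne i}x_j$ and $s\ne\mathbf 0$, we obtain
$$A_i^\flat(\mathbf 0)=1-\beta D\prod_{j\ne i}(1-x_j)\ge1-\beta(1+y)e^{-y}\ge\frac38,\qquad A_i^\flat(s)=1-\beta D\le1.$$
If every $x_j\ge1-\varepsilon/6$, then
$$\beta D\ge\Big(1-\frac\varepsilon6\Big)\frac{(1+\varepsilon)n}{n+\varepsilon}\ge\Big(1-\frac\varepsilon6\Big)\Big(1+\frac\varepsilon2\Big)\ge1+\frac\varepsilon4,$$
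so $A_i^\flat(s)\le-\varepsilon/4$.

It remains to compare the two policies. Their joint action laws differ by at most $n\tau$ in total variation, and Q-values lie in $[0,n/(1-\gamma)]$. So both $\|V-V^\flat\|_\infty$ and $\|\bar Q_i-\bar Q_i^\flat\|_\infty$ are at most
$$\frac{n^2\tau}{1-\gamma}+\gamma\|V-V^\flat\|_\infty .$$
Both are therefore at most $n^2\tau/(1-\gamma)^2=\varepsilon/32$. Thus $\|A_i-A_i^\flat\|_\infty\le\varepsilon/16$. ∎

## C Supplementary materials for Section 4

### C.1 Proof of Theorem 4.1

We first describe the projection of one row.

**Lemma C.1.** *Let $v\in\mathbb R^K$ be a probability vector with entries at least $\zeta$, and let $v'$ be the projection of $v+z$ onto the set of such vectors. Let $w\ge0$.*

***(I)*** *If $z_1-z_a\le w$ for all $a\ne1$, then $v_1'\le v_1+w$.*

***(II)*** *If $z_1-z_a\ge w$ for all $a\ne1$, then $v_1'\ge\min\{\bar p,\ v_1+w/2\}$.*

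***(III)*** *If $z_1-z_a\le-w$ for all $a\ne1$, then $v_1'\le\max\{\zeta,\ v_1-w/2\}$.*

*Proof.* After shifting $z$ by a constant, the optimality conditions read $v_a'=\max\{\zeta,v_a+z_a\}$. Summing gives $\sum_az_a\le0$.

For (I), some $z_a$ is nonpositive, so $z_1\le w$.

For (II), we are done if $z_1\ge w/2$. Otherwise $z_a<-w/2$ for all $a\ne1$, and none of these coordinates increases. Either all of them land at $\zeta$, or one drops by at least $w/2$.

For (III), $z_1>-w/2$ would give $z_a>w/2$ for all $a\neq1$, contradicting $\sum_az_a\le0$. ∎

*Proof of part (II).* Put $h=\eta_\theta(1+\bar\mu)/n\le1$, and suppose that $\theta^t\in\mathcal R$. Lemma 3.1(II) gives $\nabla_{\mu_i}\mathcal L=g_i/n\le-1/(4n)$. Since $e_0\le1/(8n)$ and $\eta_\mu\ge8n\bar\mu$, we have $\mu_i^{t+1}=\bar\mu$ for all $i$.

Let $z$ be the step taken in row $(i,s)$ before projection. By (1) and $d(s)\ge(1-\gamma)(K+1)^{-n}$,
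$$\big|z_1-z_a-h\,d(s)A_i(s)\big|\le2\eta_\theta e_0\le\frac\varepsilon{16}\,h\,d(s)\qquad(a\ne1).\tag{5}$$
By Lemma 3.1, $z_1-z_a\ge h/(6n)$ at $\mathbf 0$, and $z_1-z_a\le2h/K$ elsewhere. Lemma C.1 then yields
$$x_i^{t+1}\ge\min\Big\{\bar p,\ x_i^t+\frac h{12n}\Big\},\qquad p_i^{t+1}(s)\le p_i^t(s)+\frac{2h}K\quad(s\ne\mathbf 0).\tag{6}$$

Let $T_1=\lceil12n/h\rceil$, so that $hT_1\le12n+1$. By induction, for $t\le T_1$ and $s\neq\mathbf 0$,
$$p_i^t(s)\le\frac{2+2(12n+1)}K\le\frac{26n}K\le\tau .$$
Thus the iterates stay in $\mathcal R$ up to time $T_1$, and $x_i^{T_1}=\bar p\ge1-\varepsilon/6$ for all $i$.

Now suppose that $\theta^t\in\mathcal R$ and all $x_i^t=\bar p$. By (6), $x_i^{t+1}=\bar p$. By Lemma 3.1(IV), (5) and Lemma C.1(III),
$$p_i^{t+1}(s)\le\max\Big\{\zeta,\ p_i^t(s)-\frac{h\varepsilon(1-\gamma)}{16(K+1)^n}\Big\}\qquad(s\ne\mathbf 0).$$
So the iterates remain in $\mathcal R$ forever, and Lemma 3.1(II) applies to all of them. After finitely many steps, $p_i^t(s)=\zeta$ for all $s\ne\mathbf 0$.

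At such a point, work has maximal probability where its advantage is positive and minimal probability where it is negative. Also $g_i<0$ and $\mu_i=\bar\mu$. Hence (3) holds. The efficiency is
$$\frac{\frac1n\sum_iJ_i-\zeta}{\bar p-\zeta}\le\frac{1+2\varepsilon}{n\bar p}\le\frac{1+3\varepsilon}n .$$

*Proof of part (I).* When $\kappa=0$, an agent's action affects only its own rewards, and its advantage $A$ of working is the same in all its states. Let $\hat p$ be its average work probability over the nonzero states. The Bellman equation gives
$$A=1+\gamma(\beta/\gamma)^{1/n}\big(\hat p-p_i(0)\big)A,$$
so $A\ge1/2$. Each local state has discounted probability at least $(1-\gamma)/(K+1)$. After accounting for the errors, every row satisfies $z_1-z_a\ge\eta_\theta(1-\gamma)/(4n(K+1))$. By Lemma C.1(II), all work probabilities reach $\bar p$ in finitely many steps and stay there. ∎

### C.2 Proof of Proposition 4.2

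While the policy is in $\mathcal R$, all multipliers equal $\bar\mu$, as above. The idle logits of each row remain equal by symmetry. The log-odds $u=\log(p/(1-p))$ of working in row $(i,s)$ therefore change by
$$h'\,d(s)\,p(1-p)A_i(s),\qquad h'=\frac{hK}{K-1}\le2 .$$

At $\mathbf 0$ this increment is positive. While $1/K\le x_i\le1-\varepsilon/6$, we have $x_i(1-x_i)\ge1/(2K)$, so the increment is at least $h'/(12nK)$. This range of $x_i$ spans at most $2\log K$ in $u$. It is therefore crossed by time $T_2=\lceil24nK\log K/h'\rceil$.

For $s\ne\mathbf 0$, the increment is at most $4h'/K^2$ while $p_i(s)\le2/K$. Up to time $T_2$, these increments sum to at most $100n\log K/K$, which is below $\log2$ because $K\ge3328n^3$. By induction, the odds at most double, so $p_i(s)\le2/K\le\tau$ throughout this period.

After $T_2$, Lemma 3.1 shows that each $x_i$ increases and every other work probability decreases. The policy thus stays in $\mathcal R$. The increments of $u$ are bounded away from zero while $p$ lies in a compact subset of $(0,1)$, so the limits are $1$ and $0$. ∎

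### C.3 Proof of Corollary 4.3

Place the $m$-agent instance on the given agents. Give every other agent one state, one action, $f_i\equiv0$ and $g_i\equiv1$. The $m$ agents all see each other, so the truncated gradient is exact. Their gradients are those of the $m$-agent instance multiplied by $m/n$. Theorem 4.1 therefore applies with step-sizes $m\eta_\mu/n$ and $m\eta_\theta/n$. ∎

### C.4 Proof of Theorem 4.4

Fix an FOSP, its shadow rewards $r_j$, and an agent $i$. Freezing the other policies leaves an MDP for agent $i$ with reward $\sum_jr_j$, whose actions are the distributions that respect the floor. Since $d$ has full support, (1) and (3) say that the policy of agent $i$ is greedy for its own Q-function in every state. It is therefore optimal in this MDP.

Let agent $i$ switch to a $0$-hop policy that maximizes $\ell_i$ over $\Lambda_i$, and let $\lambda_j'$ be the resulting occupancy measures. Optimality gives $\sum_j\langle r_j,\lambda_j'-\lambda_j\rangle\le0$. By concavity,
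$$\sum_j\ell_j(\lambda_j)\ge\sum_j\ell_j(\lambda_j')\ge\max_{\Lambda_i}\ell_i+\sum_{j\ne i}\min_{\Lambda_j}\ell_j .$$
Subtract $\sum_j\min_{\Lambda_j}\ell_j$ and average over $i$. The claim follows because the maximum and minimum of $n\mathcal L(\cdot,\mu)$ are $\sum_j\max_{\Lambda_j}\ell_j$ and $\sum_j\min_{\Lambda_j}\ell_j$. ∎

## D Supplementary materials for Section 5

### D.1 Proof of Theorem 5.1

Write $\operatorname{osc}\varphi=\max\varphi-\min\varphi$. The constant in part (I) rests on the next lemma. The triangle inequality would lose a factor of two here.

**Lemma D.1.** *For each $i$, let $\mathsf p_i,\mathsf q_i,\mathsf u_i$ be distributions on a finite set, pairwise within total variation $\alpha$. Put*
$$\Sigma=\sum_i\Big(\mathsf q_i\otimes\bigotimes_{j\ne i}\mathsf p_j\Big)-(n-1)\bigotimes_j\mathsf p_j-\bigotimes_j\mathsf u_j .$$
*Then $\int\varphi\,d\Sigma\le n\alpha\operatorname{osc}\varphi$ for every function $\varphi$.*

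*Proof.* Fix $i$. We construct nonnegative measures $\nu_X$, indexed by the nonempty subsets $X$ of the letters $\{\mathsf p,\mathsf q,\mathsf u\}$. Each distribution will be the sum of the $\nu_X$ whose index contains its letter.

Let $\nu_{\mathsf{pqu}}=\mathsf p_i\wedge\mathsf q_i\wedge\mathsf u_i$, scaled down to mass $1-\alpha$ if it is heavier. Write its mass as $1-\alpha-b_i$. If $b_i=0$, let the three pair measures be zero. Otherwise choose $\nu_{\mathsf{pq}}\le\mathsf p_i\wedge\mathsf q_i-\nu_{\mathsf{pqu}}$ of mass $b_i$, and likewise for the other pairs. This is possible because each pairwise minimum has mass at least $1-\alpha$. The three pair measures have disjoint supports, so the remainders $\nu_{\mathsf p},\nu_{\mathsf q},\nu_{\mathsf u}$ are nonnegative. The pieces containing any two given letters have total mass $1-\alpha$.

Expand $\Sigma$ in products of these pieces, indexed by $(X_1,\dots,X_n)$. Each coefficient is an integer at most $1$. It equals $1$ in only two cases.

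- Exactly one $X_i$ omits $\mathsf p$, this $X_i$ contains $\mathsf q$, and some $X_j$ omits $\mathsf u$. These products have total mass $\sum_i\big(\alpha-b_i(1-\alpha)^{n-1}\big)$.
- Every $X_j$ contains $\mathsf p$ and $\mathsf q$, and some $X_j$ omits $\mathsf u$. These have total mass $(1-\alpha)^n-\prod_i(1-\alpha-b_i)\le\sum_ib_i(1-\alpha)^{n-1}$.

So the positive part of $\Sigma$ has mass at most $n\alpha$. Since $\Sigma$ has total mass zero, the lemma follows. ∎

**Reduction.** Fix an FOSP. It suffices to show that each $\lambda_i$ maximizes $\langle r_i,\cdot\rangle$ over $\Lambda_i$, since it then maximizes $\ell_i$ by concavity. Indeed, if $g_i(\lambda_i)<0$, then (3) forces $\mu_i=\bar\mu$, and Assumption 2.1 gives the contradiction
$$f_i(\lambda_i)>\ell_i(\lambda_i)\ge\ell_i(\tilde\lambda_i)>\max_{\Lambda_i}f_i .$$
So the point is feasible, and (3) gives $\mu_ig_i(\lambda_i)=0$. Every feasible $\lambda_i'$ then satisfies $f_i(\lambda_i')\le\ell_i(\lambda_i')\le\ell_i(\lambda_i)=f_i(\lambda_i)$.

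Treat the vertices of each floored simplex as the actions. This removes the floor and does not increase $\alpha$. Let $V_j^*$ and $Q_j^*$ be the optimal value functions of agent $j$ in isolation for the reward $r_j$, and let $\delta_j=V_j^*-Q_j^*\ge0$. Telescoping gives
$$Q_j(s,a)=V_j^*(s_j)-\delta_j(s_j,a_j)-\mathbb E\Big[\sum_{t\ge1}\gamma^t\delta_j(s_j^t,a_j^t)\,\Big|\,s^0=s,a^0=a\Big].\tag{7}$$
It remains to show that the policy uses only actions with $\delta_j=0$.

*Proof of part (I).* Let $\bar\delta_j(s)$ be the mean of $\delta_j$ under the policy at $s$. Let $P_s$ be the law of the next state, which is a product measure. The regret $R(s)=\sum_jV_j^*(s_j)-V(s)$ satisfies
$$R(s)=\sum_j\bar\delta_j(s)+\gamma P_sR .$$
Let $P_s^{(i)}$ be the law of the next state when agent $i$ switches to an action with $\delta_i=0$. By (3) and (7),
$$\bar\delta_i(s)\le\gamma\big(P_s^{(i)}-P_s\big)R.\tag{8}$$
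Let $s$ maximize $R$ and let $s'$ minimize it. All the marginals involved are mixtures of rows of $\mathbb P_i$, so Lemma D.1 gives
$$\operatorname{osc}R\le\gamma\Big(\sum_iP_s^{(i)}-(n-1)P_s-P_{s'}\Big)R\le\gamma\alpha n\operatorname{osc}R .$$
Hence $R$ is constant, and (8) gives $\bar\delta_i\equiv0$.

*Proof of part (II).* If $\kappa=0$, each agent is greedy for its own Q-function in its own MDP, and hence optimal.

Otherwise, let $\delta^*$ be the largest gap of an action used with positive probability. Suppose that it is attained by action $a_i$ in row $(i,o)$. Let $B_{jk}=\mathbb 1\{k\in\mathcal N_j^\kappa\}$.

Couple two trajectories whose initial pairs $(s,a)$ differ only in the action of agent $i$. Use equal actions at equal observations, and couple the local transitions maximally. For $t\geq1$, let $y_j^t$ be the probability that the observations of agent $j$ differ at time $t$. Let $y^0$ be the $i$-th unit vector. A union bound gives $y^{t+1}\le\alpha By^t$.

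The last term of (7) therefore changes by at most $\delta^*\sum_{t\ge1}((\gamma\alpha B)^t)_{ji}$, uniformly in $(s,a)$. Sum over $j$, and recall that the columns of $B$ sum to at most $m_\kappa$. Replacing $a_i$ by an action of gap zero increases $Q$, and also its truncated version, by at least
$$\delta^*\Big(1-\frac{\gamma\alpha m_\kappa}{1-\gamma\alpha m_\kappa}\Big).$$
If $\delta^*>0$, this is positive and contradicts (3). ∎

### D.2 Proof of Theorem 5.3

*Proof of part (I).* States and actions are binary, and $\rho$ is uniform. Agent $i$ receives reward $a_i$, and its next state is $1$ with probability $\alpha a_i$. Let all agents play $0$ if exactly one state equals $1$, and play $1$ otherwise.

Let $D$ be the loss in value at states of the first kind, and let $P_1=n\alpha(1-\alpha)^{n-1}$. The Bellman equation gives $D=n-\gamma P_1D$, so $D=n/(1+\gamma P_1)$.

When all play $0$, a deviation gains $1-\gamma\alpha D$, which is negative by hypothesis. When all play $1$, a deviation loses at least $1-\gamma\alpha(1-\alpha)^{n-1}D=1/(1+\gamma P_1)>0$. Every agent sometimes plays $0$, so the policy is a trap.

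*Proof of part (II).* Put $b=m-2$. The hypothesis says that $\gamma(2b-1)>1$, so there is an $L$ with
$$\sum_{t=1}^L\gamma^t\,b(b-1)^{t-1}>1.\tag{9}$$
Finite $b$-regular graphs of arbitrarily large girth exist [16]. Take one of girth greater than $2L$.

Each vertex hosts a *worker* with binary actions and reward $1-a_i$, whose state is its previous action. Attach to each worker a passive leaf, called its *card*. Then $m_1=b+2$, and a worker sees no card but its own.

A card is either blank or a pair consisting of a counter and an instruction. The possible pairs are
$$(0,\texttt{one}),\qquad(t,\texttt{not }k)\ \text{ for }t\in\{0,1\},\qquad(t,\texttt{copy }k)\ \text{ for }0\le t\le L,$$
where $k$ is a neighboring worker. Counters decrease by one at each step. A card with counter $0$ becomes blank and stays blank. A worker whose counter is $0$ plays $1$, $1-s_k$ or $s_k$, respectively. All other workers play $0$.

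Call a global state *quiet* if no worker ever plays $1$ from it. Call it *armed at $i$* if:

- worker $i$ is prescribed $1$;
- its neighboring workers hold $(1,\texttt{not }i)$;
- each worker at distance $t\in\{2,\dots,L\}$ holds $(t,\texttt{copy }k)$, with $k$ its neighbor toward $i$;
- all other cards are blank.

Quiet and armed states lead to quiet states, from which the reward is maximal. In these states, a worker that is prescribed $0$ therefore loses strictly by deviating. In a state armed at $i$, a deviation by $i$ gains $1$, but it makes all workers at distance $t$ play $1$ at time $t$, for $1\le t\le L$. By (9), this is also a strict loss.

Every observation of a worker $j$ occurs in one of these states. If it prescribes $1$, extend it to a state armed at $j$. If its card is $(1,\texttt{not }i)$, extend it to a state armed at $i$, giving $i$ the card $(0,\texttt{one})$. In all other cases, leaving the remaining cards blank gives a quiet state.

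Thus, if $\rho$ is uniform on the quiet and armed states, all the inequalities in Definition 5.2 are strict. They remain strict after mixing in a small uniform component, which gives $\rho$ full support. ∎

### D.3 Proof of Theorem 5.4

**Construction.** Let $N=b^H$ and $\Gamma=\gamma^{2H}$. Since $\gamma^2b>1$, we have $q:=1/(\Gamma(N-1))\le1$ for all large $H$. Fix such an $H\ge2$.

Arrange *gates* in cyclic layers $0,\dots,2H-1$, with $b^{|H-l|}$ gates in layer $l$. Layer $2H$ means layer $0$.

- For $1\le l\le H$, the gates of layer $l$ take disjoint groups of $b$ gates of layer $l-1$ as inputs.
- For $H<l\le2H$, each gate has one input, and each gate of layer $l-1$ feeds $b$ gates.

A gate consists of two agents with binary actions, each of whose state is its previous action. The gate is *on* if both states equal $1$. The single gate of layer $H$ has one more input, a passive agent that is on with probability $q$, independently at each step. Join the agents of each gate to the agents of its inputs. The maximum degree is $4b+1$, and $n\le6N$.

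Agents in layer $0$ are *workers*, with reward $1-a_i$. They play $0$ exactly when their input is on. The other active agents are *relays*, with reward $\iota(1-a_i)$. They play $1$ exactly when all their inputs are on. Initial states are independent Bernoulli$(\sigma)$. We choose $\sigma>0$ small, with $N\sigma^2\le1/4$, and then $\iota>0$ small.

**Values.** First set $\iota=0$. The actions of one layer affect only the next layer at the next step. The process thus splits into $2H$ independent waves that travel around the cycle.

Let $W(k)$ be the value of a wave at a moment when $k$ worker gates play $0$ and the others play $1$. Then
$$W(0)=\Gamma\big(qW(N)+(1-q)W(0)\big),\qquad W(k)=2k+\Gamma W(0)\quad(k\ge1).$$
Since $\Gamma q=1/(N-1)$, we find $(1-\Gamma)W(0)=2$. Hence
$$W(k)=2\max\{k,1\}+\Gamma W(0).\tag{10}$$

**Deviations.** An agent that is prescribed $0$ cannot turn its gate on alone. A deviation only forfeits its immediate reward, which is a strict loss once $\iota>0$. For agents prescribed $1$, we show a strict expected loss at $\iota=0$, which persists for small $\iota$.

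- *A relay in layer $l\ge H$.* Its deviation lowers the next value of $k$ by at least $b\ge2$. By (10), this is a strict loss.
- *A relay in layer $1\le l<H$.* Its deviation is a strict loss if all other gates in its layer play $1$, and it has no effect on the reward otherwise. The relay does not observe the inputs of those gates, and $d$ has full support. So the first case has positive conditional probability.
- *A worker.* Its deviation gains $1$. By (10), it also loses $2$ if all gates of layer $2H-1$ are off, and nothing otherwise. It suffices to show that this event has conditional probability at least $3/4$ at every time $t$.

In the last case the worker's own input is off, and the rest of its observation belongs to other waves. If $t\ge H-1$, all gates of layer $2H-1$ copy the same earlier status of the gate in layer $H$, so all are off. If $t<H-1$, they copy the initial statuses of the gates in layer $2H-1-t$. These are independent, and the worker's observation depends on only one of them. The probability that another is on is at most $N\sigma^2\le1/4$.

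Every active agent sometimes plays $1$, so the policy is a trap.

**Efficiency.** From the all-zero state, the workers play $1$ at times $0,\dots,2H-1$. As $\sigma,\iota,\zeta\to0$, the total value therefore tends to
$$\sum_{t<2H}\gamma^tW(0)=\frac2{1-\gamma}.$$
The maximal and minimal values tend to $2N/(1-\gamma)$ and $0$. The efficiency thus tends to $1/N\le6/n$, and it is at most $7/n$ for small parameters. ∎

**Verification of Remark 5.5.** The truncated gradient of a worker involves only its own Q-function and those of four relays, which are $\mathcal O(\iota)$. All later worker rewards of a wave are shared equally among the $2N$ workers. By (10), playing $0$ thus costs a worker at most $1/N$ of its own future reward, and gains it $1$. So the truncated gradient strictly prefers $0$ in every row, while the true gradient strictly prefers $1$ whenever the worker's input is off.
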